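# On the Optimal Error of Active Hypothesis Testing with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Active Hypothesis Testing (AHT) is the problem of identifying one of $m$ known models from $T$ adaptively chosen experiments. For memoryless experiments of full support, Vijayan (2026) expressed the optimal error exponent through a Hamilton-Jacobi-Isaacs (HJI) equation. We extend this theorem to every finite controlled Markov model, with no assumption on supports or recurrence, and give it a sharp error term. The equation becomes an explicit HJI system with a unique viscosity solution $V$. Unless zero error is attainable, the minimax error $P_T^*$ from the initial state $s_0$ satisfies
$$-C\sqrt{T\log T}\le-\log P_T^*-TV_{s_0}(0,0)\le C\sqrt T .$$
Each side is attained, up to a constant factor, by a fixed small model. By a separate argument, we prove that $-\frac1T\log P_T^*$ converges for every finite model with a hidden state, again with no mixing assumption.

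## 1. Introduction

In Active Hypothesis Testing, an agent runs $T$ experiments, each chosen in the light of earlier outcomes, and must then name the model that produced the data. Usually an experiment is assumed to leave the system unchanged. This assumption fails when a sensor has to travel, a test damages the specimen, or a channel has an internal state.

For memoryless experiments, Vijayan (2026) characterized the best exponential decay rate of the error by an HJI equation. Memory changes the problem. A transition of small probability can trap the system for good, and on the exponential scale such a transition costs nothing. Different states then have different value functions, and which experiments are safe depends on the evidence collected so far.

**Contributions.**

- **An HJI system for all finite Markov models.** We characterize the optimal exponent when the state is observed. Irreversible actions, absorbing states and hypothesis-dependent supports are allowed. Theorem 4.1 of Vijayan (2026) is the one-state case.
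- **Sharp finite-budget bounds.** The remainder lies between $-C\sqrt{T\log T}$ and $C\sqrt T$. Neither order can be improved over this class of models.
- **Hidden states.** The normalized log-error converges for every finite partially observed model.

Section 2 sets up the problem and reviews earlier work. Section 3 describes the underlying game. Section 4 gives the HJI system and the finite-budget bounds, Section 5 treats hidden states, and Section 6 concludes. Full proofs are in the appendices.

## 2. Problem Formulation and Preliminaries

There are $m\ge2$ hypotheses, $K$ actions, a finite outcome set $\mathcal X$ and finitely many states. The initial state is $s_0$. Under hypothesis $i$, action $a$ in state $s$ produces an outcome $o$ with law $\nu^i_{s,a}$. The next state is a known function of $(s,a,o)$. Any finite controlled Markov chain has this form, with the next state as the outcome. The laws $\nu^i_{s,a}$ are arbitrary.

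**Sampling and Decision Rules.** An algorithm $\mathbb A$ chooses $T$ actions adaptively, possibly at random, and outputs $\hat i_T\in[m]$. We study
$$P_T^*=\inf_{\mathbb A}\max_{i\in[m]}\mathbb P_{i,\mathbb A}(\hat i_T\ne i).$$
Throughout, $|\cdot|$ is the Euclidean norm, $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. Constants $C$ depend only on the model unless stated otherwise.

### 2.1. Prior Bounds and the Minimax Exponent

In the memoryless problem, Hayashi (2009) found the exponent for $m=2$, and Nitinawarat et al. (2013) bounded it for general $m$. Komiyama et al. (2022) identified it as a limit $R^{go}_\infty$ of batched optimization problems. Assuming full supports, Vijayan (2026, Theorem 4.1) proved that $R^{go}_\infty=V(0,0)$, where $V$ is the viscosity solution of
$$\partial_tV+H(\nabla_yV)=0,\qquad V(y,1)=y_{(2)}. \tag{1}$$
Here $y_{(2)}$ is the second-smallest coordinate of $y$. On the hyperplane $\sum_ip_i=1$, the Hamiltonian is $H(p)=\max_a\big[-\log\sum_o\prod_i\nu^i_a(o)^{p_i}\big]$.

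For controlled Markov observations, Nitinawarat & Veeravalli (2015) treat sequential testing with strictly positive kernels. Duan et al. (2021) study when the error can be driven to zero. We know of no published characterization of the fixed-budget exponent for general finite models. Even convergence needs proof: finite zero-sum games with a hidden state can fail to have a limit value (Ziliotto, 2016).

Our proofs use several known ideas.

- Spectral radii of irreducible classes govern risk-sensitive control (Howard & Matheson, 1972; Sladký, 2008).
- Vieille (1992) analyzed repeated games with vector payoffs through a differential game.
- Doubling of variables gives square-root rates for a single equation (Crandall & Lions, 1984), and our correctors act as in the perturbed test functions of Evans (1989). In periodic homogenization these tools give the general rate $\varepsilon^{1/3}$ (Capuzzo-Dolcetta & Ishii, 2001), which would correspond to a remainder $T^{2/3}$. We reach the sharp order with a penalty inspired by the sample queues of Komiyama et al. (2022).
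- The hidden-state proof is a two-player counterpart of the arguments on Boolean matrices and repeated factors of Simon (1990) and Colcombet & Daviaud (2013).

## 3. A Zero-Sum Game for AHT with Memory

### 3.1. From Error Probabilities to Discrete Dynamics

Enlarge the state so that it records the set $I(s)$ of hypotheses that still have positive likelihood, and keep only reachable states. An *edge* $e\in\mathcal E(s,a)$ is an outcome that is possible under some $i\in I(s)$. It leads to a state $s_e$ and carries a vector $\ell_e\in\mathbb R^m$. We set $\ell_{e,i}=-\log\nu^i_{s,a}(e)$ for $i\in I(s_e)$, and $\ell_{e,i}=0$ otherwise.

The *settled* states are defined inductively: $s$ is settled if $|I(s)|=1$, or if some action has all its edges leading to settled states. If $s_0$ is settled, then $P_T^*=0$ for large $T$. **In Sections 3 and 4 we assume that $s_0$ is not settled.**

Delete the settled states and all edges into them. Let $\mathcal S$ be the set of remaining states and $N=|\mathcal S|$. Every $\mathcal E(s,a)$ remains nonempty.

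For a family of functions $F=(F_s)_{s\in\mathcal S}$ on $\mathbb R^m$, define
$$(\Psi F)_s(y)=\max_a\Big[-\log\sum_{e\in\mathcal E(s,a)}\exp\big(-F_{s_e}(y+\ell_e)\big)\Big],\qquad(\Psi_0F)_s(y)=\max_a\min_{e\in\mathcal E(s,a)}F_{s_e}(y).$$
By the Gibbs variational formula, $\Psi$ is one round of a game. The Agent chooses an action, and Nature chooses a distribution over its edges.

Let $g_s(y)$ be the second-smallest of the numbers $(y_i)_{i\in I(s)}$, and put $G=\Psi_0^Ng$. This terminal payoff accounts for hypotheses that the Agent can exclude in a bounded number of steps. If all hypotheses have the same supports, then $G_s(y)=y_{(2)}$.

**Proposition 3.1** (proof in Appendix A). *For all $T\ge1$, $\big|-\log P_T^*-(\Psi^TG)_{s_0}(0)\big|\le C$.*

### 3.2. Blocks and Their Hamiltonians

The following objects take the place of arms.

**Definition 3.2.** A *block* $\kappa$ is a nonempty set $E_\kappa\subseteq\mathcal S$ with an action $\pi(s)$ for each $s\in E_\kappa$, such that the edges of these actions that end in $E_\kappa$ make $E_\kappa$ strongly connected. A single state without a loop is allowed and is called a *trivial* block. The *exit set* $X_\kappa$ consists of the states outside $E_\kappa$ reached by edges of these actions.

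For $p\in\mathbb R^m$ and $s,s'\in E_\kappa$, put
$$M_\kappa(p)_{ss'}=\sum_{e\in\mathcal E(s,\pi(s)):\,s_e=s'}\exp(-\langle p,\ell_e\rangle),\qquad H_\kappa(p)=-\log\rho(M_\kappa(p)),$$
where $\rho$ is the spectral radius. A trivial block has $H_\kappa=+\infty$. For every other block, $H_\kappa$ is smooth by the Perron-Frobenius theorem.

For nonempty $D\subseteq\mathcal S$, let
$$\mathcal K(D)=\{\kappa:\ E_\kappa\subseteq D,\ X_\kappa\cap D=\emptyset\}.$$

## 4. The HJI System and Finite-Budget Bounds

The limiting game is described by $V_s(y,1)=G_s(y)$ together with the following inequalities, one for each nonempty $D\subseteq\mathcal S$ and one for each block $\kappa$:
$$\begin{aligned}
\max_{\kappa\in\mathcal K(D)}\min\Big\{\partial_tw+H_\kappa(\nabla_yw),\ \min_{s\in X_\kappa}V_s-w\Big\}&\ge0&&\text{for }w=\max_{s\in D}V_s,\\
\min\Big\{\partial_tw+H_\kappa(\nabla_yw),\ \min_{s\in X_\kappa}V_s-w\Big\}&\le0&&\text{for }w=\min_{s\in E_\kappa}V_s.
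\end{aligned}\tag{2}$$
Informally, the Agent can use a block as an arm as long as none of its exits is worse than staying.

Write $x=(y,t)$, let $\nabla$ be the space-time gradient, and set $\lambda_\kappa(p,q)=q+H_\kappa(p)$.

**Definition 4.1.** A Lipschitz family $V$ on $\mathbb R^m\times[0,1]$ with $V(\cdot,1)=G$ is a *viscosity solution* of (2) if the following hold for every $C^1$ function $\varphi$ and every $x\in\mathbb R^m\times[0,1)$.

1. Let $w=\max_DV_s$. If $w-\varphi$ has a local maximum at $x$, then some $\kappa\in\mathcal K(D)$ satisfies $\lambda_\kappa(\nabla\varphi(x))\ge0$ and $V_s(x)\ge w(x)$ for all $s\in X_\kappa$.
2. Let $w=\min_{E_\kappa}V_s$. If $w-\varphi$ has a local minimum at $x$, and $V_s(x)>w(x)$ for all $s\in X_\kappa$, then $\lambda_\kappa(\nabla\varphi(x))\le0$.

Our main result is the following (proof in Appendices B.1 to B.3).

**Theorem 4.2.** *System (2) has a unique viscosity solution $V$. For all $T\ge2$,*
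$$-C\sqrt{T\log T}\ \le\ -\log P_T^*-T\,V_{s_0}(0,0)\ \le\ C\sqrt T. \tag{3}$$
*In particular, the optimal exponent is $V_{s_0}(0,0)$. If $N=1$, the factor $\log T$ can be removed.*

*Proof Sketch.* We compare the games with budgets $T$ and $T'$ directly. Each game has its own clock. For every block, a counter records how much more time one game has spent in that block than the other. The penalty coupling the games solves the Hamilton-Jacobi equation of each block, with that block's counter as time.

The signs of the counters divide the blocks between the two players. Either Nature can advance the first game using its blocks, or the Agent can advance the second using the others. Advancing for a normalized time $h$ costs $O(1/T+\log T'/T')$, and the penalty costs $O(h)$ once. Optimizing $h$ gives (3). □

Under irreducibility the system reduces to one equation (proof in Appendix B.4).

**Corollary 4.3.** *Suppose every map $\pi:\mathcal S\to[K]$ makes $\mathcal S$ strongly connected. Then all the $V_s$ coincide and solve (1) with $H=\max_\pi H_{(\mathcal S,\pi)}$. With one state and full supports, this recovers Theorem 4.1 of Vijayan (2026), with remainder $O(\sqrt T)$.*

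In general, neither (3) nor the use of a system can be improved (proof in Appendix B.5).

**Theorem 4.4.** *Let $\Delta_T$ denote the middle term of (3).*

1. *Some model with two hypotheses and two actions has $\Delta_T=-\Theta(\sqrt{T\log T})$. In this model, $V_{s_0}$ does not solve (1) for any continuous $H$.*
2. *Some model with three hypotheses and three actions has $\Delta_T=+\Theta(\sqrt T)$.*

## 5. Hidden States

Now suppose that under hypothesis $i$ the system has an unobserved state in a finite set $\mathcal Z_i$, with initial law $u^i$. Action $a$ in state $z$ produces outcome $o$ and next state $z'$ with probability $M^i_{a,o}(z,z')$. The Agent sees only the outcomes. This covers finite-state channels and restless Markov bandits. Define $P_T^*$ as before.

**Theorem 5.1** (proof in Appendix C). *For every such model, $\lim_{T\to\infty}-\frac1T\log P_T^*$ exists in $[0,\infty]$.*

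*Proof Sketch.* We turn a strategy for one large budget into a strategy for any larger budget, with nearly the same normalized payoff. The construction is an induction over the support patterns of products of the matrices $M^i_{a,o}$. The long play is cut into rounds that start and end at the same pattern. Each round resembles a dilated piece of a short play, and a balanced selection of these pieces represents the whole long play. □

## 6. Conclusion

The HJI description of AHT extends to all finite models with an observed state, and (3) gives its exact worst-case order of accuracy on each side. The constants depend on the model, and the system can have exponentially many inequalities in $N$.

Two questions remain. Our examples use memory, so they do not settle the best remainder within the memoryless class. For hidden states we prove convergence, but give neither a rate nor a PDE.

## A. Proof of Proposition 3.1

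Put $c_0=\max_e|\ell_e|+\log|\mathcal X|$. Both $\Psi$ and $\Psi_0$ are monotone, and both commute with translations of $y$ and with adding constants. They are therefore nonexpansive in the supremum norm and preserve 1-Lipschitz families. For such a family, $\|\Psi F-\Psi_0F\|_\infty\le c_0$.

Since $I(s_e)\subseteq I(s)$, we have $g\le\Psi_0g$. For fixed $y$ and $r$, the sets $\{s:(\Psi_0^kg)_s(y)\ge r\}$ increase with $k$, and each determines the next. They are thus constant from $k=N$ on, so $\Psi_0G=G$. It follows that
$$\|\Psi^Ng-G\|_\infty\le Nc_0,\qquad\|\Psi^{k+1}G-\Psi^kG\|_\infty\le c_0. \tag{4}$$
Note also that $G$ is 1-Lipschitz and positively homogeneous.

In the model before deletion, let
$$B_T(s,y)=\min_{\mathbb A}\sum_{i\in I(s)}\exp(-y_i)\,\mathbb P_{i,\mathbb A}(\hat i_T\ne i),$$
for a start in $s$. Then $B_T(s_0,0)/m\le P_T^*\le B_T(s_0,0)$. Conditioning on the first outcome gives
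$$B_{T+1}(s,y)=\min_a\sum_eB_T(s_e,y+\ell_e).$$
The function $B_T$ is nonincreasing in $T$. For some $N_0$, it vanishes on settled states when $T\ge N_0$. On $\mathcal S$ we have $\exp(-g)\le B_0\le m\exp(-g)$. By induction, on $\mathcal S$,
$$B_T\ge\exp(-\Psi^Tg),\qquad B_{T+N_0}\le m\exp(-\Psi^Tg).$$
With (4), this proves the claim for $T\ge N+N_0$. The finitely many other budgets have $P_T^*>0$ and are absorbed in $C$. □

## B. Proofs for Section 4

At the grid times $t\in\frac1T\mathbb Z\cap[0,1]$, define
$$u^T_s(y,t)=\tfrac1T(\Psi^{T(1-t)}G)_s(Ty).$$
This function is 1-Lipschitz in $y$ and, by (4), $c_0$-Lipschitz in $t$. It equals $G_s$ at $t=1$. With $d_e=(\ell_e,1)$, for $t<1$ it satisfies
$$\exp(-Tu^T_s(x))=\min_a\sum_{e\in\mathcal E(s,a)}\exp\big(-Tu^T_{s_e}(x+d_e/T)\big). \tag{5}$$

### B.1. Local estimates for the two players

Fix a point $x_0=(y_0,t_0)$ at a grid time, and a height $\tau=n/T$ with $n\ge1$ an integer and $t_0+\tau\le1$. Consider the cone
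$$\mathcal C=\{(y,t):\ t_0\le t\le t_0+\tau,\ |y-y_0|\le c_0(t-t_0)\}.$$
Its *top* is the part with $t=t_0+\tau$. Expressions involving $u^T$ are evaluated only at grid times. A step $d_e/T$ from a grid time below the top stays in $\mathcal C$.

Call $\psi$ *regular* on $\mathcal C$ if $|\nabla\psi|\le\Lambda$ and $\nabla\psi$ is $(\Lambda/\tau)$-Lipschitz. Constants in this subsection may depend on $\Lambda$. For each step inside the cone,
$$\big|T\psi(x+d_e/T)-T\psi(x)-\langle\nabla\psi(x),d_e\rangle\big|+\big|\nabla\psi(x+d_e/T)-\nabla\psi(x)\big|\le C/n. \tag{6}$$

**Lemma B.1 (Agent).** *Let $\kappa_1,\dots,\kappa_k$ be blocks with disjoint state sets, such that $X_{\kappa_j}\cap E_{\kappa_l}=\emptyset$ for $l>j$. From a given state, let $\Omega$ be the set of paths that follow the actions of these blocks. Paths are stopped after $n$ edges or when first outside $\bigcup_jE_{\kappa_j}$. Put $x_\omega=x_0+\sum_{e\in\omega}d_e/T$.*

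*If $\psi$ is regular and $\lambda_{\kappa_j}(\nabla\psi)\ge0$ on $\mathcal C$ for all $j$, then*
$$\sum_{\omega\in\Omega}\exp(-T\psi(x_\omega))\le Cn^N\exp(-T\psi(x_0)).$$
*If $N=1$, the factor $n^N$ can be omitted.*

*Proof.* Let $\kappa=\kappa_j$ be nontrivial, and let $r(p)$ be the right Perron vector of $M_\kappa(p)$ with sum one. Then $\log r$ is bounded and Lipschitz on $|p|\le\Lambda$. Put $z_s(x)=r_s(\nabla_y\psi(x))\exp(-T\psi(x))$. By (6),
$$\sum_{e\in\mathcal E(s,\pi(s)):\,s_e\in E_\kappa}z_{s_e}(x+d_e/T)\le\exp\big(C/n-\lambda_\kappa(\nabla\psi(x))\big)z_s(x)\le\exp(C/n)\,z_s(x).$$

Give a path from $x$ to $\tilde x$ the weight $\exp(T\psi(x)-T\psi(\tilde x))$. By iteration, from any starting point, the paths of a given length that stay in $E_\kappa$ and in the cone have total weight at most $C$. This also holds for trivial blocks.

Hence all possible sojourns in a block, including the exit edge, have total weight at most $Cn$. A path in $\Omega$ consists of at most $N$ sojourns, and weights multiply. If $N=1$ there are no exits, so no sum over lengths is needed. □

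For $D\subseteq U\subseteq\mathcal S$ with $D$ nonempty, put $\mathcal K(D,U)=\{\kappa\in\mathcal K(D):X_\kappa\subseteq U\}$. An action is *safe* at $s\in D$ if all its edges end in $U$. For $\xi\in\mathbb R^{m+1}$ and $r\in\mathbb R^D$, write
$$(L^\xi_ar)_s=\sum_{e\in\mathcal E(s,a):\,s_e\in D}\exp(-\langle\xi,d_e\rangle)\,r_{s_e}.$$

**Lemma B.2.** *On the set of $\xi$ with $|\xi|\le\Lambda$ and $\lambda_\kappa(\xi)\le0$ for all $\kappa\in\mathcal K(D,U)$, there is a $C$-Lipschitz map $\xi\mapsto r(\xi)\in[1/C,1]^D$ such that $r_s(\xi)\le(L_a^\xi r(\xi))_s$ for every $s\in D$ and every safe $a$.*

*Proof.* Fix $\xi$. A *rule* is a set $J\subseteq D$ with a safe action $\pi(s)$ for each $s\in J$. It is *proper* if from every state of $J$ some path of $\pi$-edges inside $D$ reaches $D\setminus J$.

The *value* $r_s$ of a rule is the total weight of such paths from $s$, stopped on reaching $D\setminus J$, with edge weights $\exp(-\langle\xi,d_e\rangle)$. Thus $r=1$ off $J$ and $r=L^\xi_\pi r$ on $J$. Moreover, $r$ lies below every nonnegative supersolution of these equations.

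The empty rule is proper and has finite value. Choose a proper rule minimizing $\sum_sr_s$. Every path of at most $N$ edges has weight at least some constant $c_1\in(0,1]$, so $r\ge c_1$. Also $r\le1$. Indeed, if $r_s>1$, then replacing $r_s$ by $1$ gives a supersolution for the proper rule on $J\setminus\{s\}$, contradicting minimality.

Suppose $(L^\xi_ar)_s<r_s$ for a safe $a$. Change the rule to $J'=J\cup\{s\}$ and $\pi'(s)=a$. Then $L^\xi_{\pi'}r\le r$ on $J'$, strictly at $s$.

- If the new rule is proper, its value is at most $r$, and smaller at $s$. This contradicts minimality.
- If it is not proper, $J'$ contains a strongly connected set $E$ that is closed under $\pi'$-edges inside $D$. So $\kappa=(E,\pi')$ belongs to $\mathcal K(D,U)$. The old rule was proper, so $s\in E$. Pairing the inequality with a positive left Perron vector shows that the spectral radius $\exp(-\lambda_\kappa(\xi))$ is less than one. This contradicts the hypothesis.

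This proves $r\le L_a^\xi r$.

It remains to prove the Lipschitz bound. On $J$, the numbers $P_{ss'}=(L^\xi_\pi)_{ss'}r_{s'}/r_s$ are transition probabilities. From any state, this chain leaves $J$ within $N$ steps with probability at least $c_1$. Its expected exit time is therefore at most $N/c_1$.

Let $r'$ be the vector constructed at another point $\xi'$, and put $f_s=r'_s/r_s$. On $J$, the inequality $r'\le L^{\xi'}_\pi r'$ gives $f\le Pf+C|\xi-\xi'|$. Off $J$, we have $f\le1$. Hence $f\le1+C|\xi-\xi'|$. Exchanging $\xi$ and $\xi'$ finishes the proof. □

**Lemma B.3 (Nature).** *Let $\psi$ be regular, with $\lambda_\kappa(\nabla\psi)\le0$ on $\mathcal C$ for all $\kappa\in\mathcal K(D,U)$. Let $\alpha_s$ and $\bar\alpha_s$ be the maxima of $u^T_s-\psi$ over $\mathcal C$ and over its top, respectively. Then*
$$\max_{s\in D}\alpha_s\le\max\Big\{\max_{s\in D}\bar\alpha_s,\ \max_{s\notin U}\alpha_s\Big\}+\frac{C_1}T.$$

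*Proof.* Let $a^*$ be the outer maximum on the right, and put $z_s(x)=\exp\big(T(a^*+\psi(x)-u^T_s(x))\big)$. Then $z_s\ge1$ on the top for $s\in D$, and on all of $\mathcal C$ for $s\notin U$. By (5),
$$z_s(x)=\min_a\sum_e\exp\big(T\psi(x)-T\psi(x+d_e/T)\big)\,z_{s_e}(x+d_e/T).$$
All coefficients are at least some constant $c_2\in(0,1]$.

We claim that, for $s\in D$ and $x$ lying $j$ steps below the top,
$$z_s(x)\ge c_2\exp(-Cj/n)\,r_s(\nabla\psi(x)).$$
This holds for $j=0$. In the induction step, an unsafe action has a term of size at least $c_2$. For a safe action, keep only the edges ending in $D$ and apply (6) and Lemma B.2. The claim follows, so $z_s\ge1/C$ on $\mathcal C$ for all $s\in D$. □

### B.2. Comparing two budgets

**Proposition B.4.** *Let $\theta=1/T+(1+\log T')/T'$. For all $s$ and $y$,*
$$u^T_s(y,0)-u^{T'}_s(y,0)\le C\sqrt\theta.$$
*If $N=1$, one may take $\theta=1/T+1/T'$.*

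*Proof.* **Step 1: the penalty.** Put $h=\sqrt\theta$. Let $b$ range over vectors indexed by the nontrivial blocks, with entries in $[-2h,2h]$. Define
$$\phi_b(z)=\max_{|\xi|\le1+c_0}\Big\{\langle\xi,z\rangle-\Gamma h|\xi|^2-\sum_\kappa b_\kappa\lambda_\kappa(\xi)\Big\}.$$
Choose the constant $\Gamma$ so that the objective is $h$-strongly concave for all such $b$. This is possible because the $\lambda_\kappa$ are smooth. We have $\phi_0(0)=0$ and $\phi_b(z)\ge(1+c_0)|z|-Ch$.

Let $\eta=C_2h$, with $C_2$ fixed below. Let $\Theta^*$ be the supremum of
$$\Theta(s,x,x',b)=u^T_s(x)-u^{T'}_s(x')-\phi_b(x-x')+\eta(t+t').$$
It is finite, because
$$u^T_s(x)-u^{T'}_s(x')\le|y-y'|+c_0(2-t-t'). \tag{7}$$
It suffices to show $\Theta^*\le Ch$.

Choose $(\bar s,x_0,x_0',b)$ with $\Theta\ge\Theta^*-\theta$. If $\max(t_0,t_0')>1-2h$, the right side of (7) is at most $(1+c_0)|x_0-x_0'|+4c_0h$. Then $\Theta^*\le Ch+2\eta+\theta$, which suffices. So assume $t_0,t_0'\le1-2h$. We derive a contradiction.

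Let $\mathcal C$ and $\mathcal C'$ be the cones at $x_0$ and $x_0'$ with heights $\lceil hT\rceil/T$ and $\lceil hT'\rceil/T'$. Both heights lie in $[h,2h]$. Split the nontrivial blocks into
$$\mathcal K^-=\{\kappa:b_\kappa\le0\},\qquad\mathcal K^+=\{\kappa:b_\kappa>0\}.$$
Let $\Delta^\pm$ be the set of nonnegative vectors supported on $\mathcal K^\pm$ with sum at most one. Adding an element of $2h\Delta^-$ to $b$ and subtracting an element of $2h\Delta^+$ keeps all entries in $[-2h,2h]$.

**Step 2: Nature's test function.** On $\mathcal C$, let
$$\psi(x)=\min_{w\in\Delta^-}\phi_{b+(t-t_0)w}(x-x_0').$$
Put $\mu^-(\xi)=\max\{0,\max_{\mathcal K^-}\lambda_\kappa(\xi)\}$. By the minimax theorem,
$$\psi(x)=\max_{|\xi|\le1+c_0}\Big\{\langle\xi,x-x_0'\rangle-\Gamma h|\xi|^2-\sum_\kappa b_\kappa\lambda_\kappa(\xi)-(t-t_0)\mu^-(\xi)\Big\}.$$
This objective is a minimum of $h$-strongly concave functions, so it is $h$-strongly concave. The objectives at $x$ and $\tilde x$ differ by a function that is $C|x-\tilde x|$-Lipschitz in $\xi$. Hence the maximizer $\xi(x)$ is $(C/h)$-Lipschitz.

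The objective is affine in $x$, so $\nabla\psi(x)=\xi(x)-\big(0,\mu^-(\xi(x))\big)$. Thus $\psi$ is regular, with $\Lambda$ depending only on the model, and
$$\lambda_\kappa(\nabla\psi)=\lambda_\kappa(\xi)-\mu^-(\xi)\le0\qquad(\kappa\in\mathcal K^-).$$

**Step 3: a policy for the Agent.** Define $\alpha_s$ and $\bar\alpha_s$ as in Lemma B.3. Put $a_0=u^T_{\bar s}(x_0)-\psi(x_0)$ and $\gamma=C_1/T$. Since $\alpha_{\bar s}\ge a_0$, one of the $N$ intervals $[a_0-(j+1)\gamma,\,a_0-j\gamma)$, $0\le j<N$, contains no $\alpha_s$. Write it as $[a_1-\gamma,a_1)$, and set
$$U=\{s:\alpha_s\ge a_1\},\qquad A=\{s:\bar\alpha_s\ge a_1-\gamma\}.$$
Then $\bar s\in U$ and $A\subseteq U$.

For every nonempty $D\subseteq U\setminus A$, the conclusion of Lemma B.3 is false. So $\mathcal K(D,U)$ contains a block that is trivial or lies in $\mathcal K^+$. Start with $D=U\setminus A$, remove the states of such a block, and repeat. This partitions $U\setminus A$ into blocks ordered as in Lemma B.1. Each of them is trivial or in $\mathcal K^+$, and all their exits lie in $U$.

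**Step 4: the Agent's test functions.** For each $s\in U$, choose $x_s=(y_s,t_s)\in\mathcal C$ with $u^T_s(x_s)-\psi(x_s)\ge a_1-\gamma$. For $s\in A$, choose it on the top. Let $b^s\in b+2h\Delta^-$ satisfy $\psi(x_s)=\phi_{b^s}(x_s-x_0')$. On $\mathcal C'$, define
$$\psi_s(x')=u^T_s(x_s)-\min_{w\in\Delta^+}\phi_{b^s-(t'-t_0')w}(x_s-x').$$
Then $\psi_s(x_0')\ge a_0-N\gamma$.

The argument of Step 2 shows that $\psi_s$ is regular. Its gradient is $\xi-(0,\mu^+(\xi))$, where $\xi$ is the corresponding maximizer and $\mu^+=\min\{0,\min_{\mathcal K^+}\lambda_\kappa\}$. Therefore $\lambda_\kappa(\nabla\psi_s)\ge0$ for $\kappa\in\mathcal K^+$. By the definition of $\Theta^*$,
$$u^{T'}_s(x')\ge\psi_s(x')+\eta(t_s+t')-\Theta^*. \tag{8}$$

**Step 5: the contradiction.** Follow the blocks of Step 3 in the game with budget $T'$, starting from $(\bar s,x_0')$. Each stopped path ends in some state $s\in U$, and either $s\in A$ or the path has reached the top of $\mathcal C'$. In both cases $t_s+t'\ge t_0+t_0'+h$.

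Iterate (5) along these paths and insert (8). Then apply Lemma B.1 to each of the at most $N$ functions $\psi_s$, and add the bounds. This gives
$$u^{T'}_{\bar s}(x_0')\ge a_0+\eta(t_0+t_0'+h)-\Theta^*-C_3\theta,$$
with $C_3$ independent of $\eta$. Equivalently, $\Theta(\bar s,x_0,x_0',b)\le\Theta^*-\eta h+C_3\theta$. Since $\eta h=C_2\theta$, the choice $C_2=C_3+2$ contradicts $\Theta\ge\Theta^*-\theta$.

The logarithm entered only through the factor $n^N$ of Lemma B.1, so it is absent when $N=1$. □

### B.3. Proof of Theorem 4.2

**Convergence and rate.** By Proposition B.4, $u^T(\cdot,0)$ is uniformly Cauchy. Call its limit $\hat V$. Sending either budget to infinity gives
$$-C\sqrt{(1+\log T)/T}\le u^T(\cdot,0)-\hat V\le C/\sqrt T, \tag{9}$$
without the logarithm if $N=1$.

Put $V(y,t)=(1-t)\hat V(y/(1-t))$ for $t<1$, and $V(\cdot,1)=G$. With $k=T(1-t)$ we have $u^T(y,t)=(1-t)u^k(y/(1-t),0)$. So $u^T-V\to0$ uniformly over grid times, and $V$ is Lipschitz. Proposition 3.1 and (9) give (3).

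**Condition 1.** Suppose it fails at $x_0$, and let $U=D\cup\{s:V_s(x_0)\ge w(x_0)\}$. Then $\lambda_\kappa(\nabla\varphi(x_0))<0$ for all $\kappa\in\mathcal K(D,U)$. For small $\delta>0$, the affine function
$$\psi(x)=w(x_0)+\langle\nabla\varphi(x_0),x-x_0\rangle+2\delta(t-t_0)$$
satisfies the hypothesis of Lemma B.3.

Take a cone at $x_0$ of small height $\tau$. Then $V_s\le\psi-\delta\tau$ on its top for $s\in D$, and on the whole cone for $s\notin U$. Apply Lemma B.3 on grid cones converging to this cone, and let $T\to\infty$. We obtain $w(x_0)\le\psi(x_0)-\delta\tau$, a contradiction.

**Condition 2.** Suppose it fails at $x_0$. Define $\psi$ as above with $-2\delta$ in place of $2\delta$. For small $\delta$ we have $\lambda_\kappa(\nabla\psi)\ge0$. For small $\tau$, we have $V_s\ge\psi+\delta\tau$ on the top for $s\in E_\kappa$, and on the whole cone for $s\in X_\kappa$.

Apply (5) and Lemma B.1 with the single block $\kappa$, and let $T\to\infty$. This gives $V_s(x_0)\ge w(x_0)+\delta\tau$ for all $s\in E_\kappa$, a contradiction.

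**Uniqueness.** Let $V$ and $V'$ be solutions, with $V_s>V'_s$ somewhere. Their difference is bounded, since they are Lipschitz and agree at $t=1$. Fix a small $\eta>0$ and maximize
$$V_s(x)-V'_s(x')-\frac{|x-x'|^2}{2\varepsilon}-\eta(1-t)-\sigma\sqrt{1+|y|^2}.$$
For small $\sigma>0$, the maximum is attained at some $(\bar s,x,x')$. It exceeds a positive number independent of $\varepsilon$ and $\sigma$. Comparison with $x'=x$ shows that $\xi=(x-x')/\varepsilon$ has norm at most $2\,\mathrm{Lip}(V')$. Hence $t,t'<1$ for small $\varepsilon$.

Let $D=\{s:V_s(x)=V_{\bar s}(x),\ V'_s(x')=V'_{\bar s}(x')\}$. Every $s\in D$ attains the maximum at $(x,x')$. Condition 1 gives $\kappa\in\mathcal K(D)$ with
$$\lambda_\kappa\Big(\xi+\big(\sigma y/\sqrt{1+|y|^2},\,-\eta\big)\Big)\ge0,\qquad V_s(x)\ge V_{\bar s}(x)\quad(s\in X_\kappa).$$
For $s\in X_\kappa$, maximality gives
$$V'_s(x')-V'_{\bar s}(x')\ge V_s(x)-V_{\bar s}(x)\ge0.$$
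The left side is positive, because $s\notin D$. Condition 2 for $V'$ now gives $\lambda_\kappa(\xi)\le0$. So $\kappa$ is nontrivial, and $\eta\le C\sigma$ with $C$ independent of $\sigma$ and $\varepsilon$. This is false for small $\sigma$. □

### B.4. Proof of Corollary 4.3

The bound $\|\Psi F-\Psi_0F\|_\infty\le c_0$ and (4) give $V=\Psi_0V$ in the limit. So, at any $x$, the set of states maximizing $V_s(x)$ is closed under some choice of actions. By hypothesis this set is all of $\mathcal S$.

Every state can reach $s_0$, so $I(s)=[m]$ and $G_s(y)=y_{(2)}$. Also, $\mathcal K(\mathcal S)$ consists of the blocks $(\mathcal S,\pi)$. Condition 1 for $D=\mathcal S$ and Condition 2 for these blocks are the two viscosity inequalities for (1).

Finally, $V(y+r\mathbf 1,t)=V(y,t)+r$, so every test gradient has $\sum_ip_i=1$. In the one-state, full-support case, our Hamiltonian agrees with Vijayan's on this hyperplane. □

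### B.5. Proof of Theorem 4.4

We specify each model by a graph whose edges carry weight vectors in $[0,\infty)^m$. Fix a small $\vartheta>0$. Under hypothesis $i$, the outcome is a given edge of the chosen action with probability $\vartheta$ times its $i$-th weight. With the remaining probability, the outcome is a symbol naming $i$.

Weights multiply coordinatewise along paths. For a deterministic policy, sum the second-largest weight coordinate over all its paths of length $T$. Let $Z_T$ be the minimum of this sum over policies. Then $P_T^*$ is within a factor $m$ of $\vartheta^TZ_T$. If $\log Z_T=o(T)$, it follows that $V_{s_0}(0,0)=-\log\vartheta$ and $\Delta_T=-\log Z_T+O(1)$.

**Part 1.** The actions are $\pm1$. There are four *live* states $(\sigma,j)\in\{\pm1\}\times\{0,1\}$ and two absorbing states $\dagger_1,\dagger_2$. The start is $(1,0)$. For action $a$ at $(\sigma,j)$, let $j'=j$ if $a=\sigma$, and $j'=0$ otherwise. The edges are:

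- one to $(a,j'')$ for each element $j''$ of the set $\{j',1\}$, with weight $(2^a,2^{-a})$;
- one to $\dagger_1$ with weight $(1,4)$, and one to $\dagger_2$ with weight $(4,1)$.

Under either action, $\dagger_1$ and $\dagger_2$ have loops of weights $(1,4)$ and $(4,1)$, respectively.

For a live path $\omega$, let $z(\omega)$ be the sum of its actions. Group the paths of length $T$ by their longest live prefix. The sum for any policy then lies between
$$\sum_{\omega\text{ live},\ |\omega|\le T/2}2^{|z(\omega)|}\qquad\text{and}\qquad2\sum_{\omega\text{ live},\ |\omega|\le T}2^{|z(\omega)|}.$$
Let $L=\lceil\sqrt{T\log T}\rceil$. Switching actions every $L$ steps keeps $|z|\le L$, and each run multiplies the number of live paths by at most $L+1$. Hence
$$Z_T\le2(T+1)\,2^L(L+1)^{T/L+1}.$$

Conversely, fix a policy. If some live path of length at most $T/2$ has $|z|\ge L$, the sum is at least $2^L$. Otherwise, no such path repeats an action $2L$ times in a row.

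In that case, extend a live path of length at most $T/2-3L$ by always taking $j''=j'$. After $2L$ steps the second coordinate is $0$, and it stays $0$. At each of the next $L$ steps one can branch off to $j''=1$. So the path has at least $L$ live extensions by $3L$ steps. Therefore
$$Z_T\ge\min\{2^L,\ L^{\lfloor T/(6L)\rfloor}\},$$
and $\log Z_T=\Theta(\sqrt{T\log T})$.

For small $|y|$ we have $V_{\dagger_i}(y,0)=y_i-\log\vartheta$. Both absorbing states follow every action at $s_0$, so
$$V_{s_0}(y,0)\le\min(y_1,y_2)-\log\vartheta,$$
with equality at $y=0$. Thus $V_{s_0}(\cdot,0)$ is not convex.

On the other hand, for continuous $H$ and convex Lipschitz terminal data, Hopf's formula expresses the solution of (1) as a supremum of affine functions (Bardi & Evans, 1984). Since $y_{(2)}=\max(y_1,y_2)$ is convex, $V_{s_0}$ solves no such equation.

**Part 2.** The states are $1,2,\dagger$, and the start is $1$. The actions are $+1$, $-1$ and *go*.

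- In state $j\in\{1,2\}$, action $a=\pm1$ has one loop, of weight $(2^a,2^{-a},1)$.
- In state $j\in\{1,2\}$, *go* has an edge to $3-j$ of weight $(\frac12,\frac12,\frac12)$. It also has an edge to $\dagger$, of weight $(0,1,1)$ if $j=1$ and $(1,0,1)$ if $j=2$.
- At $\dagger$, every action has one loop, of weight $(1,1,1)$.

Before absorption, a deterministic policy is a fixed sequence of actions. Suppose it uses *go* $n$ times. Let $z_k$ be the sum of the $\pm1$ actions before the $k$-th *go*, and put $\zeta_k=(-1)^{k+1}z_k$. The sum for this policy equals
$$2^{-n}+\sum_{k=1}^n2^{\,1-k-\max(\zeta_k,0)}.$$
Making every $\zeta_k$ equal to $n$ takes at most $n(2n+1)$ steps and gives a sum of at most $3\cdot2^{-n}$.

Conversely, suppose the sum is at most $2^{-2r}$ for an integer $r$. Then $n\ge2r$, and $\zeta_k>r$ for all $k\le r$. This requires $T\ge r^2$. Hence $-\log Z_T=\Theta(\sqrt T)$. □

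## C. Proofs for Section 5

### C.1. Dilating a strategy

Consider a game in which, at each step, the Agent picks a menu and Nature picks a letter from it. Each letter carries a nonnegative $d\times d$ matrix. A *strategy* $\sigma$ maps words to menus, and a *$\sigma$-play* is a finite word consistent with $\sigma$.

For a word $w$, let $|w|$ be its length. Let $W(w)$ be the entrywise logarithm of the product of its matrices, and let $\beta(w)$ be the Boolean support *pattern* of that product. Assume that, for some $c\ge1$, all finite entries of $W(w)$ have absolute value at most $c|w|$. We use repeatedly that
$$\max_z[W(v)_{rz}+W(w)_{zs}]\le W(vw)_{rs}\le\max_z[W(v)_{rz}+W(w)_{zs}]+\log d. \tag{10}$$

Call $w$ a *$(\mu,E)$-shadow* of $\hat w$, with scale $\mu\ge1$ and error $E$, if
$$\beta(w)=\beta(\hat w),\qquad\big||\hat w|-\mu|w|\big|\le E,\qquad W(\hat w)\le\mu W(w)+E\ \text{ entrywise}.$$
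Three properties follow directly.

- **(S1)** Shadows of the same scale can be concatenated. The errors add, with an extra $\log d$.
- **(S2)** Changing the scale from $\mu$ to $\mu'$ adds at most $c|\mu-\mu'||w|$ to the error.
- **(S3)** A $(\mu',E')$-shadow of a $(\mu,E)$-shadow is a $(\mu\mu',E+\mu E')$-shadow.

For a set $\Sigma$ of Boolean matrices and a Boolean matrix $P_0$, let $\mathcal L(P_0,\Sigma)$ be the set of words whose proper prefixes $v$ all satisfy $P_0\beta(v)\in\Sigma$. We call $P_0\beta(v)$ the *running pattern*.

Say that $\Sigma$ is *scalable* if for every $\varepsilon>0$ there is $n_0$ with the following property. For all real $n\ge n_0$ and $\lambda\ge1$, all $P_0$ and all $\sigma$, there is a strategy $\hat\sigma$ such that every $\hat\sigma$-play in $\mathcal L(P_0,\Sigma)$ of length at most $\lambda n$ has a $(\lambda,\varepsilon\lambda n)$-shadow that is a $\sigma$-play.

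**Proposition C.1.** *Every $\Sigma$ is scalable.*

*Proof.* The *row space* of a Boolean matrix is the set of unions of its rows. By its *rank* we mean the size of its row space. The row space of $QQ'$ is contained in that of $Q'$, and is an image of that of $Q$. So the rank of a product is at most the rank of either factor.

The empty set is scalable. Otherwise, let $P\in\Sigma$ have least rank $k$, and put
$$\Sigma_1=\{Q:\operatorname{rank}Q>k\},\qquad\Sigma_2=\Sigma\setminus\{P\}.$$
We argue by downward induction on the least rank, and then by induction on the size of the set. So we may assume that $\Sigma_1$ and $\Sigma_2$ are scalable.

We may use the scalability of $\Sigma_2$ until the running pattern leaves $\Sigma_2$. By (S1), it therefore suffices to treat $P_0=P$. We need to define $\hat\sigma$ only until the running pattern leaves $\Sigma$.

Fix a small $\varepsilon$. Constants in $O(\cdot)$ depend only on $c$ and $d$, so an error $O(\varepsilon\lambda n)$ is enough. Let $n_0$ work for $\Sigma_1$ and $\Sigma_2$ at accuracy $\varepsilon$. Choose an integer $n_1$ with $\varepsilon n_1\ge2n_0$ and $\varepsilon^2n_1\ge1+\log d$.

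**Step 1: stages.** A *stage* is run with a strategy to imitate, a scale $\mu$ and an integer length limit $L\ge\mu n_0$. It has two parts, each using scalability with scale $\mu$ and horizon $L/\mu$.

1. Use the scalability of $\Sigma_1$, starting from the identity matrix, until the letters of the stage have a pattern of rank at most $k$.
2. Continue from the shadow just obtained. Use the scalability of $\Sigma_2$ until the overall running pattern leaves $\Sigma_2$.

The stage is *complete* if both parts finish within $L$ letters in total, with running pattern $P$. If it has not finished after $L$ letters, it is *aborted*. Every initial segment of the stage has a $(\mu,2\varepsilon L+\log d)$-shadow consistent with the imitated strategy.

**Step 2: rounds.** A *round* starts at running pattern $P$, with a strategy $\sigma'$ to imitate.

First we prepare short representatives. Split the words of length at least $n_1$ into $J=J(\varepsilon,c,d)$ classes. Words in one class have the same pattern, and their matrices $W(w)/|w|$ differ by at most $\varepsilon$ in each finite entry. In each class containing a $\sigma'$-play, choose a shortest such play as representative.

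Among the $J+1$ disjoint intervals $(n_2/2,2n_2]$, with $n_2=2\cdot4^jn_1$ and $0\le j\le J$, one contains the length of no representative. Fix this $n_2$. Every $\sigma'$-play $w$ with $n_2\le|w|\le2n_2$ then has a representative $w'$ with $n_1\le|w'|\le n_2/2$. It is a $(|w|/|w'|,\varepsilon|w|)$-shadow of $w$.

During the round we maintain the word $\hat w$ played in it so far, and a $\sigma'$-play $w$ that is a $(\mu,E)$-shadow of $\hat w$. Play $\sigma'$ itself for the first $n_1$ letters, so that $w=\hat w$, $\mu=1$ and $E=0$. Then run stages with the current scale $\mu$ and with $L=\lceil\varepsilon|\hat w|\rceil$. Each stage imitates the continuation of $\sigma'$ after $w$, and its shadow is appended to $w$.

The round ends with its first complete stage. After each aborted stage, do the following.

- **(a)** Replace $\mu$ by $\min\{\lambda,(1+\varepsilon^2)\mu\}$.
- **(b)** If now $\mu\le\lambda/(2n_2)$ and $|w|\ge n_2$, replace $w$ by its representative $w'$, and $\mu$ by $\mu|w|/|w'|$.

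We claim that throughout the round
$$E=O(\varepsilon|\hat w|),\qquad\text{and}\qquad\mu=\lambda\ \text{ or }\ |w|\le n_3, \tag{11}$$
where $n_3$ does not depend on $\sigma'$, $\lambda$ or $n$.

Suppose that $E\le|\hat w|/10$ has held so far. Then $0.9|\hat w|\le\mu|w|\le1.1|\hat w|$. Since $|w|\ge n_1$, the next stage satisfies $L\ge\mu n_0$. It multiplies $|w|$ by at most $1+O(\varepsilon)\le2$. The scale never decreases. So, while $\mu\le\lambda/(2n_2)$, each stage starts with $|w|<n_2$. Step (b) is therefore applied only when $|w|\le2n_2$, and it keeps $\mu\le\lambda$.

By (S1) and (S2), a stage together with step (a) adds $O(\varepsilon L)$ to the error. These contributions sum to $O(\varepsilon|\hat w|)$. By (S3), each replacement (b) adds at most $1.1\varepsilon$ times the current value of $|\hat w|$. Between replacements $\mu|w|$ at least doubles, so $|\hat w|$ grows by a factor of at least $3/2$. These contributions thus also sum to $O(\varepsilon|\hat w|)$. For small $\varepsilon$, the bound $E\le|\hat w|/10$ persists.

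When $\mu$ first exceeds $\lambda/(2n_2)$, we have $|w|\le2n_2$. Step (a) then brings $\mu$ to $\lambda$ within $\lceil\log(2n_2)/\log(1+\varepsilon^2)\rceil$ stages. Since $n_2\le2\cdot4^Jn_1$, this proves (11).

**Step 3: the shadow of a finished round.** Let $w$ be such a shadow. Then $P\beta(w)=P$. Moreover, $w$ ends with the shadow $v$ of a complete stage, so $|v|=O(\varepsilon|w|)$ and $\operatorname{rank}\beta(v)\le k$.

The row space of $P=P\beta(w)$ lies in that of $\beta(v)$ and has $k$ elements. The two row spaces are therefore equal. In particular, every row of $\beta(v)$, and hence of $\beta(w)$, is a union of rows of $P$.

Define the *label* of an index $s$ as $\operatorname{lab}(s)=\{r:P_{rs}=1\}$. We obtain
$$\beta(w)_{rs}=1\ \Longrightarrow\ \operatorname{lab}(r)\subseteq\operatorname{lab}(s), \tag{12}$$
$$\operatorname{lab}(s)\subseteq\operatorname{lab}(s')\ \Longrightarrow\ W(w)_{rs'}\ge W(w)_{rs}-O(\varepsilon|w|). \tag{13}$$
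Statement (12) follows from $P\beta(w)=P$. For (13), every row of $\beta(v)$ containing $s$ also contains $s'$. By (10), changing the endpoint then costs at most $2c|v|+\log d$.

**Step 4: selecting rounds.** The strategy $\hat\sigma$ plays successive rounds. Round $j$ ends with a word $\hat w_j$, a shadow $w_j$ and a scale $\mu_j$. We then keep $w_j$ ($\chi_j=1$) or discard it ($\chi_j=0$). Each round imitates the continuation of $\sigma$ after the words kept so far. So the concatenation of the kept words is a $\sigma$-play.

Let $v_j$ be the following vector. Its first coordinate is $|w_j|$. For each label, it has a coordinate equal to the maximum of $W(w_j)_{rs}$ over $r,s$ both carrying that label, with $-\infty$ replaced by $0$.

Set $\chi_j=1$ if $j=1$ or $\mu_j=\lambda$. Otherwise, choose $\chi_j$ to minimize the norm of
$$Y_j=\sum_{i=2}^j(\chi_i-\mu_i/\lambda)v_i.$$
In the latter case, comparison with a random choice of mean $\mu_j/\lambda$ gives $|Y_j|^2\le|Y_{j-1}|^2+(\mu_j/\lambda)|v_j|^2$. In a play of length at most $\lambda n$ we have $\sum_j\mu_j|w_j|\le1.1\lambda n$. Hence, by (11),
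$$|Y_j|=O(\sqrt{n_3n}). \tag{14}$$

**Step 5: the kept words form a shadow.** Let $\hat w=\hat w_1\cdots\hat w_l$ consist of finished rounds, with $|\hat w|\le\lambda n$. Let $w$ be the concatenation of the kept shadows.

The rows of $\beta(w_1)$ are unions of rows of $P$, and every $\beta(w_j)$ fixes the rows of $P$. So $\beta(\hat w)=\beta(w_1)=\beta(w)$. By (11) and (14), for $n$ sufficiently large,
$$\big||\hat w|-\lambda|w|\big|=O\big(\varepsilon\lambda n+\lambda n_3+\lambda\sqrt{n_3n}\big)=O(\varepsilon\lambda n).$$

Fix a finite entry $W(\hat w)_{r_0r_l}$. By (10), there are indices $r_1,\dots,r_{l-1}$ with
$$W(\hat w)_{r_0r_l}\le\sum_jW(\hat w_j)_{r_{j-1}r_j}+l\log d.$$
By (12), their labels form an increasing chain, so the label changes at most $d$ times.

Put $\varrho_1=W(w_1)_{r_0r_1}$. For $j\ge2$, let $\varrho_j$ be the maximum of $W(w_j)_{rs}$ over $\operatorname{lab}(r)=\operatorname{lab}(r_{j-1})$ and $\operatorname{lab}(s)=\operatorname{lab}(r_j)$. Then
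$$W(\hat w)_{r_0r_l}\le\sum_j\mu_j\varrho_j+O(\varepsilon\lambda n),\qquad W(w)_{r_0r_l}\ge\sum_j\chi_j\varrho_j-O(\varepsilon n).$$
The first inequality follows from (11), since each round has at least $n_1$ letters. For the second, enter each kept word at the starting index that attains $\varrho_j$. Use (13) to leave it at the starting index of the next kept word, or at $r_l$ for the last kept word. Then apply (10).

It remains to bound $\sum_j(\chi_j-\mu_j/\lambda)\varrho_j$. The first round, and each round in which the label changes, contributes $O(n_3)$ by (11). The other rounds form at most $d+1$ intervals of constant label. Each interval contributes $O(\sqrt{n_3n})$ by (14). So $w$ is a $(\lambda,O(\varepsilon\lambda n))$-shadow of $\hat w$ for large $n$.

Finally, a play may end inside a round. By (11) and (S2), that part has a shadow of scale $\lambda$ and error $O(\varepsilon\lambda n+\lambda n_3)$, which continues $w$ as a $\sigma$-play. Append it using (S1). □

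### C.2. Proof of Theorem 5.1

For a history $w$, let $L_i(w)$ be its likelihood under hypothesis $i$, and put $\operatorname{err}(w)=\min_j\sum_{i\ne j}L_i(w)$. Let $B_T$ be the minimum, over deterministic policies, of $\sum\operatorname{err}(w)$ over their histories of length $T$. Then $B_T/m\le P_T^*\le B_T$. If some $B_T$ vanishes, all later ones do, and the limit is $+\infty$. Assume that none vanishes.

Fix $\delta\in(0,1)$. In the game of Appendix C.1, let a menu be an action $a$ together with a distribution $q$ on $\mathcal X$ satisfying $q(o)\ge\delta/|\mathcal X|$. Its letters are the triples $(a,q,o)$, with matrices $\operatorname{diag}(M^1_{a,o},\dots,M^m_{a,o})/q(o)$. The entry bound holds with some $c=c(\delta)$.

Let $f(w)$ be the second largest, over $i$, of
$$\max\{W(w)_{rs}:\ r\in\operatorname{supp}u^i,\ s\in\mathcal Z_i\}.$$
Let $f_T$ be the infimum, over strategies, of the maximum of $f$ over their plays of length $T$.

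Let $q(w)$ be the product of the announced probabilities along $w$. Then $\exp f(w)$ is within a constant factor of $\operatorname{err}(w)/q(w)$. Consequently,
$$\log B_T-O(1)\le f_T\le\log B_T-T\log(1-\delta)+O(1). \tag{15}$$
The left inequality holds because the numbers $q(w)$ sum to one. For the right inequality, use an optimal policy. Announce the conditional probabilities of the law $\operatorname{err}(w)/B_T$, mixed with weight $\delta$ on the uniform distribution. In particular $f_T$ is finite, so $|f_T|\le cT$.

Fix $\varepsilon\in(0,1)$ and a large integer $k$. Let $\sigma$ guarantee $f\le f_k+1$ at length $k$. For $T\ge n:=k/(1-\varepsilon)$, apply Proposition C.1 to the set of all Boolean matrices, with $\lambda=T/n$. Every resulting play $\hat w$ of length $T$ has a shadow $w$ that is a $\sigma$-play, with $k\le|w|\le k+2\varepsilon n$. By (10),
$$f(\hat w)\le\lambda f(w)+\varepsilon T\le\lambda\big(f_k+1+2c\varepsilon n+\log d\big)+\varepsilon T.$$
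Hence
$$\limsup_T\frac{f_T}T\le(1-\varepsilon)\liminf_k\frac{f_k}k+(2c+1)\varepsilon.$$
Letting $\varepsilon\to0$ shows that $f_T/T$ converges. By (15), the upper and lower limits of $\frac1T\log B_T$ differ by at most $-\log(1-\delta)$. Letting $\delta\to0$ proves the theorem. □
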